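# Minimax Ranking and Thresholding for Large-Scale Multiple Testing under Arbitrary Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m$ normal means are tested with unequal standard errors, the oracle rule ranks the hypotheses by a local false discovery rate that conditions on the standard error. Fu, Gang, James and Sun showed that their HART procedure matches this oracle in the limit, under boundedness conditions and given a consistent estimator of the null proportion. We determine how closely the oracle can be matched. For every list of standard errors and every convex class of priors, one modulus of continuity gives the minimax loss over the priors with a nondegenerate oracle, up to constant factors and an additive term $(\log m)^4/m$. The upper bound is attained by a cross-fitted procedure that controls the false discovery rate (FDR) in finite samples. Its default version needs no tuning, controls the FDR for every prior, and is asymptotically optimal without the conditions imposed for HART. The minimax rate is logarithmic when the standard errors are bounded away from zero and becomes polynomial when they approach zero polynomially. It can be faster than the rate of any estimator of the null proportion.

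## 1 Introduction

Studies in genomics, education and finance often compare thousands of units that were measured with very different precision. The usual analysis divides each estimate $X_i$ by its standard error $\sigma_i$ and applies an FDR procedure, such as that of Benjamini and Hochberg (1995), to the results.

Sun and Cai (2007) found the best rule based on the standardized values. Fu, Gang, James and Sun (2022) showed that more power is available from the pairs $(X_i,\sigma_i)$, and proposed heteroscedasticity-adjusted ranking and thresholding (HART). Their Theorem 2 states that HART has FDR and marginal FDR at most $\alpha+o(1)$, and finds a fraction $1+o(1)$ of the oracle's true positives. It assumes bounded effects, standard errors bounded away from zero and infinity, and a consistent estimator of the null proportion. It gives no rate.

Later work has widened the model or strengthened the validity guarantee. Gang and Banerjee (2025) prove asymptotic validity and optimality for composite nulls when effects may depend on $\sigma_i$. Zhao and Sun (2025) obtain finite-sample FDR control with side information, including a conformal version of HART. For unknown variances, Seo and Lim (2026) bound the excess FDR by $O\{(\log^5m/m)^{1/4}\}$, and Ignatiadis and Roquain (2026) combine finite-sample control with oracle power in a sparse parametric model. For exchangeable statistics, Marandon et al. (2024) and Soloff et al. (2024) bound the loss relative to an oracle, and Cai and Jin (2010) give minimax rates for estimating the null proportion. To our knowledge, the best attainable size of the $o(1)$ terms in the HART theorem has not been determined for any heteroscedastic design.

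This article strengthens that theorem in three ways. First, a modified procedure has FDR at most $\alpha$ for every $m$, prior and design (Theorem 1). Second, it is asymptotically optimal without the assumptions above, and it satisfies an explicit finite-sample bound when the oracle is nondegenerate (Theorem 2). Third, and this is the main result, we characterize the minimax loss for every design and every convex class of priors (Theorem 3).

Section 2 sets up the problem. Section 3 gives the procedure and the theorems, and Section 4 computes the rates for specific designs. Section 5 discusses related ideas and limitations. All proofs are in the Appendix.

## 2 Problem Formulation and the Issue of the Null Proportion

### 2.1 Model and error rates

Let $m\ge3$ and suppose that
$$X_i\mid\mu_i\overset{ind}{\sim}N(\mu_i,\sigma_i^2),\qquad \mu_i\overset{iid}{\sim}G,\qquad \pi_0=\pi_0(G)=G(\{0\}).$$
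The prior $G$ is unknown. The *design* $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_m)$ is observed, and units are labelled so that $0<\sigma_1\le\dots\le\sigma_m$. The design is either *fixed* or *random*. A random design, as in Fu et al. (2022), is an ordered i.i.d. sample from a law on $(0,\infty)$, independent of the effects. Given $\boldsymbol\sigma$, the variable $Z_i=X_i/\sigma_i$ has density
$$f_i(z)=\int\phi(z-\mu/\sigma_i)\,dG(\mu),$$
where $\phi$ is the standard normal density.

We test the hypotheses $\mu_i=0$. A possibly randomized rule $\boldsymbol\delta\in\{0,1\}^m$ makes $R$ rejections, of which $V$ are false. With $0/0=0$, put
$$\mathrm{FDR}=E(V/R),\qquad \mathrm{mFDR}=EV/ER,\qquad \mathrm{ETP}=E(R-V).$$

### 2.2 What precise units contribute: an illustrative example

This subsection is motivation only. Take $G=0.9\delta_0+0.1\delta_2$, $\sigma_i\sim U[0,4]$ and $\alpha=0.1$. Fu et al. (2022) simulate this model, although their theorem excludes standard errors near zero.

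The units with small $\sigma_i$ are in fact the most useful. By adding noise, each of them can stand in for any less precise unit. They also separate zero effects from small effects, which is the hard part of learning $\pi_0$. Moreover, mFDR and ETP are built from expectations, so a mean-zero error in the cutoff should matter only through its square. One therefore expects an estimator of $\pi_0$ to cost its bias plus its *variance*, rather than its bias plus its standard deviation. Theorem 2 confirms this. In the example, only $O(\log^4m)$ of the oracle's order $m$ true positives are lost.

## 3 Cross-Fitted HART

### 3.1 The oracle rule and the loss

Define $T_i(z)=\pi_0\phi(z)/f_i(z)$, so that $T_i=T_i(Z_i)$ is the posterior probability that $\mu_i=0$. Suppose that $\alpha<\pi_0<1$. Each function $T_i(\cdot)$ is then analytic and nonconstant, with infimum zero. Hence the pooled law of the $T_i$ has no atoms, and its support is an interval starting at zero. It follows that
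$$\sum_iE\{(T_i-\alpha)\mathbb I(T_i\le u)\}$$
has a unique positive root $u=t>\alpha$, where it changes from negative to positive. The HART oracle is $\delta_i^*=\mathbb I(T_i\le t)$. It maximizes ETP subject to $\mathrm{mFDR}\le\alpha$ (Fu et al., 2022, Theorem 1). Write $r^*$ for its expected number of rejections and $\mathrm{ETP}^*=(1-\alpha)r^*$.

We collect the two $o(1)$ terms of the HART theorem that concern this optimization problem into the loss
$$\mathcal L(\boldsymbol\delta,G)=(\mathrm{mFDR}_{\boldsymbol\delta}-\alpha)_++(1-\mathrm{ETP}_{\boldsymbol\delta}/\mathrm{ETP}^*)_+ .$$

For rates we need a nondegenerate oracle. Call $G$ *$\kappa$-regular* if $\alpha<\pi_0<1$ and the following hold.

**(R1)** $\mathrm{ETP}^*\ge\kappa m$.

**(R2)** $P(T_i\ge t+\kappa\mid\mu_i=0,\boldsymbol\sigma)\ge\kappa$ for every $i$, almost surely.

**Remark 1.** Condition (R2) says that the oracle does not reject any unit regardless of its data. It holds whenever $t\le\pi_0-2\kappa$, by Markov's inequality for $f_i/\phi$ under the null. Neither condition imposes smoothness or tail bounds on $G$, or a bound on $\sigma_m/\sigma_1$.

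### 3.2 Data-driven procedure

Put $\lambda=\sqrt{2\log m}$ and $b=\alpha^2/4$. Form the test folds $I_1=\{2,4,\dots\}$ and $I_2=\{3,5,\dots\}$, and the training sets $J_k=\{1,\dots,m\}\setminus I_k$. Unit 1 is used only for training. Note that
$$J_k\text{ contains at least half of }\{1,\dots,i\}\text{ for every }i.\tag{3.1}$$

*Ranking.* Let $\epsilon_j\sim N(0,1)$ and $U_i\sim U[0,1]$ be independent auxiliary variables. For $i\in I_k$, the variables
$$Z_{ji}=\{X_j+(\sigma_i^2-\sigma_j^2)^{1/2}\epsilon_j\}/\sigma_i,\qquad j\in J_k,\ j<i,$$
form an i.i.d. sample from $f_i$ of size $n_i\ge i/2$. Let $K(u)=\sum_{l\le D}P_l(0)P_l(u)\mathbb I(|u|\le1)$, where $D=\lceil\log m\rceil$ and the $P_l$ are the orthonormal Legendre polynomials. Define
$$\hat f_i(z)=\frac{\lambda}{n_i}\sum_jK\{\lambda(Z_{ji}-z)\},\qquad s_i(z)=\frac{\phi(z)\,\mathbb I(|z|\le\lambda)}{\max\{\hat f_i(z),\alpha\phi(z)\}},\qquad S_i=s_i(Z_i)+\frac{U_i}m .$$
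Convert each score to an expected null count:
$$p_i=\sum_{l\in I_k}\int_0^1\!\!\int\mathbb I\{s_l(z)+u/m\le S_i\}\,\phi(z)\,dz\,du .$$

*Null proportion.* For $k=1,2$ take an estimator
$$\hat\pi_k=g_{k0}+\sum_{j\in J_k}g_{kj}(X_j),\qquad |g_{kj}|\le b\ \ (j\in J_k),\tag{3.2}$$
where the constant $g_{k0}$ and the functions $g_{kj}$ depend only on the design. The pair is *conservative at $G$* if $E(\hat\pi_k\mid\boldsymbol\sigma)\ge\pi_0$ for both $k$. Its *cost* is
$$e(G)=\max_k\Big[E(\hat\pi_k\mid\boldsymbol\sigma)-\pi_0+\sum_{j\in J_k}E\{g_{kj}^2(X_j)\mid\boldsymbol\sigma\}\Big].$$
Set
$$w_k=1\Big/\max\Big\{\alpha,\ \hat\pi_k+b^{-1}\sum_{j\in J_k}g_{kj}^2(X_j)\Big\}.$$

**Procedure 1 (cross-fitted HART).** For $k=1,2$ let
$$R_k^{(l)}=\max\big\{j\in\{0,1,2,\dots\}:\ \#\{i\in I_k:p_i\le\alpha w_kj\}+l\ge j\big\}.$$
Put $R_k=R_k^{(0)}$, $R_k^+=R_k^{(4)}$ and $\bar R_k=R_k^++1/(2\alpha^2w_k)$. Select the $R_k$ units of $I_k$ with $p_i\le\alpha w_kR_k$. With probability
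$$A=\min\left\{1,\ \frac{(R_1+R_2)(w_1+w_2)^{1/2}}{2(w_1\bar R_1^2+w_2\bar R_2^2)^{1/2}}\right\},$$
reject all selected hypotheses. Otherwise reject none. Denote this rule by $\boldsymbol\delta^{cf}$.

*The default estimator.* If $m<16/b^2$, take $\hat\pi_k=1$. Otherwise put $\bar\sigma=\sigma_{\lceil m/2\rceil}$ and distinguish two cases.

Case 1: $\sigma_{\lceil\sqrt m\rceil}\log m\le\bar\sigma$. List the pairs $(X_j,\sigma_j)$, $j\in J_k$, in order as $(Y_1,\tau_1),\dots,(Y_n,\tau_n)$. Let $j_0=\lceil1/b\rceil$ and $i'=\max(i,j_0)$. With $\epsilon$ an independent standard normal variable, define for $i\le j$
$$q_{ij}=P\{|Y_i+(\tau_j^2-\tau_i^2)^{1/2}\epsilon|>\lambda\tau_j\mid Y_i\},$$
and put
$$\zeta_i=\frac{q_{ii'}}{i'}-\sum_{j=i'+1}^n\frac{q_{ij}}{j(j-1)},\qquad \hat\pi_k=1+\frac1m-\sum_{i=1}^n\zeta_i .$$
The $j_0$ most precise units determine the mean of this estimator. The others serve to reduce its variance.

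Case 2: otherwise. Fix an infinitely differentiable even probability density $\varpi$ supported on $[-1,1]$ whose Fourier transform $\hat\varpi$ is nonnegative, such as the convolution of an even bump function with itself. With $\xi=\lambda/(2\bar\sigma)$, let $\hat\pi_k$ be the average over $j\in J_k$, $j\le\lceil m/2\rceil$, of
$$\int\varpi(u)\,e^{\sigma_j^2\xi^2u^2/2}\cos(\xi uX_j)\,du .$$

### 3.3 Theoretical properties of cross-fitted HART

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$, and on $\kappa$ when regularity is assumed. Put $\hat T_i=\pi_0S_i$. We begin with the two estimation steps.

**Proposition 1.** *If $\pi_0\ge\alpha$, then for $i\ge2$ and $|z|\le\lambda$,*
$$E\{(\hat T_i-T_i)^2\mid Z_i=z,\boldsymbol\sigma\}\le\frac{C(\log m)^{3/2}}{i\,f_i(z)} .$$

**Proposition 2.** *The default estimator has the form (3.2) and is conservative at every $G$. With $N_\sigma(\mu)=\#\{i:2\lambda\sigma_i\le|\mu|\}$, its cost satisfies*
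$$e(G)\le\frac Cm+C\int_{\mu\ne0}\frac{dG(\mu)}{1+N_\sigma(\mu)}\ \ \text{in Case 1},\qquad e(G)\le\frac4{\sqrt m}+\int_{\mu\neq0}\hat\varpi(\xi\mu)\,dG(\mu)\ \ \text{in Case 2}.$$

**Theorem 1.** *If the estimators are conservative at $G$, then $\boldsymbol\delta^{cf}$ has $\mathrm{FDR}\le\alpha$. With the default estimator this holds for every $m$, every design and every $G$.*

**Theorem 2.** *(a) Fix any $G$ with $\alpha<\pi_0<1$ and any law for the random design. With the default estimator, $\mathrm{mFDR}_{\boldsymbol\delta^{cf}}\to\alpha$ and $\mathrm{ETP}_{\boldsymbol\delta^{cf}}/\mathrm{ETP}^*\to1$ as $m\to\infty$.*

*(b) For a fixed or random design, let $G$ be $\kappa$-regular and let the estimators be conservative at $G$. Then*
$$\mathcal L(\boldsymbol\delta^{cf},G)\le C\left[E\min\{1,e(G)\}+\frac{(\log m)^4}m\right].$$

We next ask whether any rule can do better. Fix the design. For priors $G,\tilde G$ with densities $f_i,\tilde f_i$, let
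$$\Delta_i=\int\frac{(f_i-\tilde f_i)^2}{f_i+\tilde f_i},\qquad \mathcal D(G,\tilde G)=\sum_{i=1}^m\Delta_i .$$
For a class $\mathcal G$ of priors define
$$\omega(\mathcal G)=\sup\big\{\pi_0(\tilde G)-\pi_0(G):\ G,\tilde G\in\mathcal G,\ \ \mathcal D(G,\tilde G)\le\pi_0(\tilde G)-\pi_0(G)\big\}.$$
The modulus that governs *estimation* of $\pi_0$ has the weaker constraint $\mathcal D\le1$. Let
$$\mathcal R(\mathcal G)=\inf_{\boldsymbol\delta}\ \sup\{\mathcal L(\boldsymbol\delta,G):G\in\mathcal G\text{ is }\kappa\text{-regular}\},$$
where the infimum is over all rules.

**Theorem 3.** *For every fixed design and every convex class $\mathcal G$ that contains a $2\kappa$-regular prior,*
$$c\,\omega(\mathcal G)-\frac1m\ \le\ \mathcal R(\mathcal G)\ \le\ C\left\{\omega(\mathcal G)+\frac{(\log m)^4}m\right\}.$$
*The upper bound is attained by Procedure 1, with estimators for which $\mathrm{FDR}\le\alpha$ at every $G\in\mathcal G$.*

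**Remark 2.** If $\mathcal G$ contains $\delta_0$ and $\delta_h$ for all small $h$, then $\omega(\mathcal G)=1$. So no procedure can make the limits in Theorem 2(a) uniform over all priors, even bounded ones. A rate requires a restriction on small nonzero effects.

## 4 Rates for Specific Designs

For $\beta,L>0$ let
$$\mathcal G_\beta=\{G:\ G(0<|\mu|\le h)\le Lh^\beta\text{ for all }h>0\}.$$
Non-null effects with a bounded density correspond to $\beta=1$. Let $\mathcal G_{\beta,M}$ consist of the members of $\mathcal G_\beta$ supported on $[-M,M]$. Both classes are convex.

**Corollary 1.** *Fix positive $\beta,L,M,M_1,M_2,a$. For every sufficiently small $\kappa$, the minimax loss has the following order as $m\to\infty$, with constants that may depend on all the fixed parameters.*

| | Design | Class | $\mathcal R$ |
|---|---|---|---|
| (i) | $M_1\le\sigma_i\le M_2$ | $\mathcal G_{\beta,M}$ | $\asymp(\log\log m/\log m)^\beta$ |
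| (ii) | $M_1\le\sigma_i\le M_2$ | $\mathcal G_\beta$ | $\asymp(\log m)^{-\beta/2}$ |
| (iii) | $M_1\le\sigma_i(m/i)^{1/a}\le M_2$, $\ a>\beta$ | $\mathcal G_\beta$ | $\asymp m^{-\beta/a}(\log m)^{\beta/2}$ |
| (iv) | $M_1\le\sigma_i(m/i)^{1/a}\le M_2$, $\ a\le\beta$ | $\mathcal G_\beta$ | $O\{m^{-1}(\log m)^{\max(4,1+a/2)}\}$ |

*The default procedure attains (ii)–(iv) without knowing any of these parameters.*

Row (i) is the bounded setting of Fu et al. (2022). There the best possible rate is logarithmic. In row (iii) with $a<2\beta$, and in row (iv), the loss is $o(m^{-1/2})$. By contrast, $\pi_0$ cannot be estimated faster than $m^{-1/2}$ even if the $\mu_i$ are observed.

## 5 Discussion

### 5.1 Connections to existing ideas

Cross-fitting for FDR control was developed by Ignatiadis and Huber (2021). The quantities $p_i/|I_k|$ are compound $p$-values (Armstrong, 2022; Barber and Samworth, 2026), for which the ordinary step-up rule can exceed its level. Our second-moment bound (A.1) is related to the calculations of Ferreira and Zwinderman (2006), and a final randomized step also appears in Fithian and Lei (2022). Here the two are combined so that merging the folds has only a second-order cost.

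Case 2 of the default estimator follows Jin (2008). Case 1 borrows the telescoping idea of multilevel Monte Carlo (Giles, 2008). The value of precise observations in deconvolution was studied by Delaigle and Meister (2008). Lemma 4 is a margin argument in the manner of Audibert and Tsybakov (2007).

The duality between linear estimators and moduli of continuity is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Our lower bound uses the inequality of Chapman and Robbins (1951). The new step is to show that the testing problem is governed by the modulus $\omega$.

### 5.2 Open issues

We do not know the sharp power of the logarithm in the additive term, so Theorem 3 gives the exact order only when $\omega\gtrsim(\log m)^4/m$. The rates do not cover sparse sequences with $\mathrm{ETP}^*=o(m)$. The mFDR term is part of the loss because rules that control only the FDR can outperform this oracle (Nie and Wu, 2023).

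As in the HART theorem, standard errors are known and independent of the effects, and the FDR is averaged over the prior. Several works cited in Section 1 relax these assumptions. Finally, the constants in Procedure 1 were chosen for the proofs, and we have not studied its numerical performance.

# Appendix

## A Proofs of Theorems

When working in fold $k$ we often drop the subscript $k$. Let $\mathcal F_k$ be generated by $\boldsymbol\sigma$ and $(X_j,\epsilon_j)_{j\in J_k}$. Write $P',E'$ for conditioning on $\mathcal F_k$, and $P^\circ$ for conditioning also on $\mu_i=0$. Under $P'$ the units of $I_k$ are independent.

Put $\gamma=\alpha w\le1$ and $H_i(x)=P^\circ(p_i\le x)$. The scores have continuous laws. The probability integral transform for their pooled null law therefore gives
$$\sum_{i\in I_k}H_i(x)=\min(x,|I_k|),\qquad x\ge0 .$$
By maximality, $\#\{i:p_i\le\gamma R^{(l)}\}=R^{(l)}-l$. Let $V_k$ be the number of selected nulls in fold $k$. All lemmas are proved in Appendix C.

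### A.1 Proof of Theorem 1

Condition on the design and put $\bar\pi=\max(\pi_0,\alpha)$.

**Lemma 1.** *Let the estimators be conservative at $G$. Given the design, $Ew_k\le1/\bar\pi$. If $\pi_0\ge\alpha$, then $E(\pi_0w_k-1)^2\le C\min\{1,e(G)\}$. If $\pi_0\ge\alpha+c$, the same bound holds for $|E(\pi_0w_k-1)|$.*

We first show that
$$E'\left\{\frac{V_k^2}{(\bar\pi\gamma R^++1/2)^2}\right\}\le1.\tag{A.1}$$
Expand $V_k^2$ as a sum over pairs $(i,j)$, including $i=j$. For a given pair, let $\tilde R$ be the value of $R^{(2)}$ after $p_i$ and $p_j$ are replaced by independent copies. Each count changes by at most two, so $R\le\tilde R\le R^+$. The $(i,j)$ term is thus at most
$$E'\left\{\frac{\mathbb I(\mu_i=\mu_j=0,\ p_i\le\gamma\tilde R,\ p_j\le\gamma\tilde R)}{(\bar\pi\gamma\tilde R+1/2)^2}\right\}.$$
Now $\tilde R$ is independent of units $i$ and $j$, and has the law of $R^{(2)}$ for every pair. So we may replace $\tilde R$ by $R^{(2)}$ and the numerator by $\pi_0^2H_i(\gamma R^{(2)})H_j(\gamma R^{(2)})$ if $i\ne j$, or by $\pi_0H_i(\gamma R^{(2)})$ if $i=j$. With $x=\bar\pi\gamma R^{(2)}$, the sum is at most $E'\{(x^2+x)/(x+1/2)^2\}\le1$. This proves (A.1).

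Since $\bar\pi\gamma R^++1/2\le\bar\pi\gamma\bar R$, the variable $y_k=V_k/(w_k\bar R_k)$ satisfies $E(y_k^2\mid\mathcal F_k)\le\alpha^2\bar\pi^2$. By Cauchy–Schwarz,
$$V_1+V_2\le\Big(\sum_kw_k\bar R_k^2\Big)^{1/2}\Big(\sum_kw_ky_k^2\Big)^{1/2}.$$
Use the definition of $A$, Cauchy–Schwarz again, and the $\mathcal F_k$-measurability of $w_k$:
$$\mathrm{FDR}=E\left(A\,\frac{V_1+V_2}{R_1+R_2}\right)\le\frac12\Big(E\sum_kw_k\Big)^{1/2}\Big(E\sum_kw_ky_k^2\Big)^{1/2}\le\frac{\alpha\bar\pi}2E(w_1+w_2)\le\alpha .$$
The last assertion of the theorem follows from Proposition 2. ∎

### A.2 Proof of Theorem 2

We use two general facts. For any rule put
$$\Lambda(\boldsymbol\delta)=\sum_iE\{|T_i-t|\,\mathbb I(\delta_i\ne\delta_i^*)\},\qquad \mathcal E(\boldsymbol\delta)=EV-\alpha ER=\sum_iE\{\delta_i(T_i-\alpha)\}.$$
Then $\Lambda=\sum_iE\{(t-T_i)(\delta_i^*-\delta_i)\}=(t-\alpha)(r^*-ER)+\mathcal E$ and $\mathrm{ETP}=(1-\alpha)ER-\mathcal E$. Hence
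$$(t-\alpha)(\mathrm{ETP}^*-\mathrm{ETP})=(1-\alpha)\Lambda-(1-t)\mathcal E.\tag{A.2}$$
Also, for independent real variables $Y_1,\dots,Y_n$, symmetrization and Doob's inequality give
$$E\sup_u\Big[\sum_i\{\mathbb I(Y_i\le u)-P(Y_i\le u)\}\Big]^2\le16n.\tag{A.3}$$

**Part (b).** Since $\mathcal L\le2$, we may assume that $m$ is large. Let $\varrho=E\min\{1,e(G)\}+(\log m)^4/m$. We use the following notation, with sums and counts over $i\in I_k$.

- $B_i=\{|\hat T_i-T_i|\ge|T_i-t|/2\}$, $\ \Gamma=\sum|T_i-t|\mathbb I(B_i)$ and $n_B=\sum P'(B_i)$.
- $r_k=\sum P'(T_i\le t)$ and $v_k=\sum E'\{T_i\mathbb I(T_i\le t)\}=\pi_0\sum P^\circ(T_i\le t)$.
- $N(u)=\#\{T_i\le u\}$, $\ \hat N(u)=\#\{\hat T_i\le u\}$, $\ F=E'N$ and $\hat F=E'\hat N$.
- $\hat U(u)=\sum P^\circ(\hat T_i\le u)$, so that $p_i=\hat U(\hat T_i)$.
- $\hat Q(u)=\sum E'\{(T_i-\alpha)\mathbb I(\hat T_i\le u)\}=\pi_0\hat U(u)-\alpha\hat F(u)$.

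**Lemma 2.** *Let $G$ be $\kappa$-regular. Then $t-\alpha$, $\pi_0-\alpha$ and $1-t$ are at least $c$. Given the design, the following hold for every $i$.*

*(a) For measurable $h\ge0$ vanishing outside $[-c,c]$,*
$$\int\frac{h\{T_i(z)-t\}}{1+|z|}\,dz\le C\int h.$$
*The density of $T_i$ is at most $C$ on $[t-c,t+c]$, and $P(|T_i-t|\le x)\le Cx$ for all $x>0$.*

*(b) If $P^\circ(T_i\le t)\ge\alpha\kappa/8$ and $0<x\le c$, then both $P(t<T_i\le t+x)$ and $P(t-x<T_i\le t)$ are at least $cx$.*

**Lemma 3.** *Let $\Psi_i(u)=E\{(u-T_i)_+\mid\boldsymbol\sigma\}$. For $u>0$,*
$$\Big|\sum_{i\in I_k}\Psi_i(u)-\frac12\sum_{i=1}^m\Psi_i(u)\Big|\le u.$$
*If $G$ is $\kappa$-regular, then $E(r_k-r^*/2)^2+E(v_k-\alpha r^*/2)^2\le Cm$.*

**Lemma 4.** *If $G$ is $\kappa$-regular, then $E\Gamma\le C(\log m)^4$ and $En_B^2\le Cm(\log m)^4$.*

Define
$$d=|\pi_0w-1|+\frac{1+n_B+|r_k-r^*/2|+|v_k-\alpha r^*/2|+\|N-F\|_\infty+\|\hat N-\hat F\|_\infty}m .$$
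Lemmas 1–4 and (A.3) give $Ed^2\le C\varrho$.

*Step 1: locating the cutoff.* Suppose that $d\le c_1$, a small constant. Then $v_k\ge\alpha\kappa m/4$, so at least $\alpha\kappa m/8$ units of the fold satisfy the hypothesis of Lemma 2(b).

Off $B_i$, the ratio $(\hat T_i-t)/(T_i-t)$ lies in $(1/2,3/2)$. Therefore, for $0<x\le(t-\alpha)/2$ and $u\ge t+x$,
$$(T_i-\alpha)\mathbb I(\hat T_i\le u)\ge(T_i-\alpha)\mathbb I(T_i\le t+x/2)-\mathbb I(B_i),$$
$$(T_i-\alpha)\mathbb I(\hat T_i\le t-x)\le(T_i-\alpha)\mathbb I(T_i\le t-x/2)+\mathbb I(B_i).$$
For the second line, note that off $B_i$ the two indicators can differ only if $t-2x<T_i\le t-x/2$, where $T_i\ge\alpha$.

Take $E'$ and sum. Since $|v_k-\alpha r_k|+n_B\le md$, Lemma 2 gives, for $x\le c$,
$$\inf_{u\ge t+x}\hat Q(u)\ge cmx-md,\qquad \hat Q(t-x)\le md-cmx .$$
Moreover,
$$\|\pi_0(\hat U-\gamma\hat N)-\hat Q\|_\infty\le\|\hat N-\hat F\|_\infty+m|\pi_0w-1|.\tag{A.4}$$
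Choose $x=C_1d$ with $C_1$ large, and then choose $c_1$ small. As $md\ge1$, we obtain
$$\hat U(t-x)\le\gamma\hat N(t-x),\qquad \hat U(u)>\gamma\{\hat N(u)+4\}\quad\text{for all }u\ge t+x.\tag{A.5}$$
These inequalities imply
$$\{i:\hat T_i\le t-x\}\subset\{i:p_i\le\gamma R\}\subset\{i:p_i\le\gamma R^+\}\subset\{i:\hat T_i<t+x\}.\tag{A.6}$$
Indeed, the first inequality shows that $R\ge\hat N(t-x)$, which gives the first inclusion. If $u$ is the largest $\hat T_i$ in the third set, then $\hat N(u)=R^+-4$ and $\hat U(u)\le\gamma R^+$. Hence $u<t+x$.

*Step 2: disagreement with the oracle.* On $\{d\le c_1\}$, (A.6) shows that selection can differ from $\delta_i^*$ only if $B_i$ occurs or $|T_i-t|\le2x$. At most $Cmx+2md$ units satisfy the latter condition. Also $\hat N(t-x)\le R\le\hat N(t+x)$ and $|\hat F(t\pm x)-r_k|\le n_B+Cmx$. Thus
$$\sum_{i\in I_k}|T_i-t|\,\big|\mathbb I(p_i\le\gamma R)-\delta_i^*\big|\le\Gamma+Cmd^2,\qquad |R-r^*/2|\le Cmd.\tag{A.7}$$
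After enlarging $C$, both bounds hold trivially on $\{d>c_1\}$.

*Step 3: the gap $R^+-R$.* Fix a small constant $\eta>0$ with $\alpha(1+\eta)^2\le(1-\eta)(t-2\eta)$. Reduce $c_1$ so that $x\le\eta$ and $\pi_0w\le1+\eta$ on $\{d\le c_1\}$.

For an interval $J$ let $W(J)=\#\{i:p_i\in J,\ T_i\ge t-2\eta\}$. Since $f_i=\pi_0\phi/T_i$, we have $E'W(J)\le\pi_0|J|/(t-2\eta)$. A sum of independent indicators with mean at most $\bar m$ exceeds $(1+\eta)\bar m+y$ with probability at most $(1+\eta)^{-y}$, by Chernoff's bound. Take a union bound over intervals with integer endpoints in $[0,m]$. With probability at least $1-1/m$,
$$W(J)\le\frac{(1+\eta)\pi_0|J|}{t-2\eta}+C\log m\quad\text{for all intervals }J.$$

Exactly $R^+-R-4$ units have $p_i\in(\gamma R,\gamma R^+]$. On $\{d\le c_1\}$ they all have $\hat T_i>t-\eta$. Those with $T_i<t-2\eta$ then satisfy $B_i$, so there are at most $\Gamma/(2\eta)$ of them. When both events hold,
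$$R^+-R\le4+(1-\eta)(R^+-R)+C\log m+\Gamma/(2\eta).$$
Otherwise $R^+-R\le m+4$, and this case has probability at most $C\varrho$. Hence
$$E(R^+-R)\le Cm\varrho.\tag{A.8}$$

*Step 4: expected false selections.* Let $R_{(i)}$ be the value of $R$ when $p_i$ is set to zero. It does not depend on unit $i$, and $R\le R_{(i)}\le R^+$. Unit $i$ is selected exactly when $p_i\le\gamma R_{(i)}$. So $E'V_k=\pi_0\sum_iE'H_i(\gamma R_{(i)})$. Since $\gamma R\le|I_k|$,
$$\alpha E(\pi_0wR)\le EV_k\le\alpha E(\pi_0wR^+).$$
Furthermore,
$$E\{(\pi_0w-1)R\}=\tfrac12r^*E(\pi_0w-1)+E\{(\pi_0w-1)(R-r^*/2)\}.$$
Both terms are at most $Cm\varrho$ in absolute value, by Lemma 1 and (A.7). With (A.8), this gives $|EV_k-\alpha ER_k|\le Cm\varrho$.

*Step 5: the final randomization.* Suppose that $d_1,d_2\le c_1$, with $c_1$ small. Then $w_k\ge1/2$, $R_k\ge cm$ and $\bar R_k/R_k\le1+C(R_k^+-R_k)/m$. With $y=(R_1-R_2)/(R_1+R_2)$, (A.7) gives
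$$\frac{4\sum_kw_kR_k^2}{(R_1+R_2)^2(w_1+w_2)}=1+y^2+2y\,\frac{w_1-w_2}{w_1+w_2}\le1+C(d_1^2+d_2^2).$$
Thus $1-A\le C\sum_k\{d_k^2+(R_k^+-R_k)/m\}$. This also holds when some $d_k>c_1$. Hence $E(1-A)\le C\varrho$.

The randomization changes $\Lambda$ and $\mathcal E$ by at most $mE(1-A)$, and unit 1 contributes at most one to $\Lambda$. Steps 2, 4 and 5 therefore give
$$\Lambda(\boldsymbol\delta^{cf})+|\mathcal E(\boldsymbol\delta^{cf})|\le Cm\varrho.$$
By (A.2) and (R1), $|1-\mathrm{ETP}/\mathrm{ETP}^*|\le C\varrho$. If this bound is at most $1/2$, then $ER\ge\kappa m/2$ and $|\mathrm{mFDR}-\alpha|=|\mathcal E|/ER\le C\varrho$. Otherwise the claim is trivial.

**Part (a).** The median $\bar\sigma$ is bounded in probability. In Case 1, $N_\sigma(\mu)\ge\sqrt m$ whenever $|\mu|\ge2\lambda\bar\sigma/\log m$. In Case 2, $\xi\to\infty$ in probability. Proposition 2 therefore gives $e(G)\to0$ in probability, and Lemma 1 gives $\pi_0w_k\to1$ in probability.

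Proposition 1, together with $T_i^2f_i\le\phi$ on $|z|>\lambda$, gives $m^{-1}\sum_iE(\hat T_i-T_i)^2\to0$.

Let $T$ have the pooled law of the $T_i$, which is continuous and does not depend on $m$. By Lemma 3 and the law of large numbers, $(2/m)\sum_{i\in I_k}\Psi_i(u)\to E(u-T)_+$. These are convex functions with a differentiable limit, so their derivatives converge. That is, $2F(u)/m\to P(T\le u)$. Combining this with the mean-square convergence of $\hat T_i-T_i$,
$$2\hat F(u)/m\to P(T\le u),\qquad 2\pi_0\hat U(u)/m\to E\{T\,\mathbb I(T\le u)\}$$
in probability, including at $u=\infty$. The convergence is uniform by monotonicity.

Hence $2\hat Q/m$ converges uniformly to $Q(u)=E\{(T-\alpha)\mathbb I(T\le u)\}$. For each fixed $x\in(0,t)$ we have $Q(t-x)<0<\inf_{u\ge t+x}Q(u)$. By (A.3) and (A.4), the statements (A.5) and (A.6) hold with probability tending to one.

Letting $x\downarrow0$ shows that $R_k/m$ and $R_k^+/m$ both tend to $P(T\le t)/2>0$, so $A\to1$. It also shows that the fraction of decisions differing from the oracle's tends to zero in probability. Bounded convergence completes the proof. ∎

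### A.3 Proof of Theorem 3

Write $\omega=\omega(\mathcal G)$.

**Upper bound.** Take $G,\tilde G\in\mathcal G$, and put $\varepsilon=\pi_0(\tilde G)-\pi_0(G)$ and $\mathcal D=\mathcal D(G,\tilde G)$. We claim that
$$\varepsilon-b\mathcal D/4\le\omega/b.\tag{A.9}$$
This is clear if $\varepsilon\le0$ or $\mathcal D\le\varepsilon$. Otherwise let $s=\varepsilon/\mathcal D$. The priors $(G+\tilde G)/2\pm s(\tilde G-G)/2$ lie in $\mathcal G$. Their null proportions differ by $s\varepsilon$, and their divergence is $s^2\mathcal D=s\varepsilon$. So $\omega\ge\varepsilon^2/\mathcal D$, and (A.9) follows from $\varepsilon\le b\mathcal D/4+\varepsilon^2/(b\mathcal D)$.

For functions $g=(g_j)_{j\in J_k}$ of the $z$-values with $\|g_j\|_\infty\le b$, define
$$\Theta(g;G,\tilde G)=\pi_0(\tilde G)-\pi_0(G)+\sum_{j\in J_k}\int\{g_j(f_j-\tilde f_j)+g_j^2f_j\}.$$
The choice $g_j=b(\tilde f_j-f_j)/(f_j+\tilde f_j)$ makes the $j$th integral at most $-(b-b^2)\Delta_j\le-b\Delta_j/2$. Adding noise cannot increase an $f$-divergence, so $\Delta_j$ is nonincreasing in $j$. By (3.1), $\sum_{j\in J_k}\Delta_j\ge\mathcal D/2$. Hence $\min_g\Theta\le\omega/b$ for every pair.

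We apply the following form of the theorem of Fan (1953). Suppose a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Then the minimum over the first variable and the supremum over the second can be interchanged.

Here the set of $g$ is weak\* compact in $(L^\infty)^{J_k}$, and $\Theta$ is affine in $(G,\tilde G)$. It is convex and weak\* lower semicontinuous in $g$, because $\int g_j^2f_j=\sup_{h\in L^\infty}\int(2g_jh-h^2)f_j$. So a single $g$ satisfies $\Theta\le\omega/b$ for all pairs.

Take $g_{kj}(x)=g_j(x/\sigma_j)$ and
$$g_{k0}=\sup_{\tilde G\in\mathcal G}\Big\{\pi_0(\tilde G)-\sum_{j\in J_k}\int g_j\tilde f_j\Big\}.$$
These estimators are conservative on $\mathcal G$, and $e(G)\le\omega/b$ there. Theorems 1 and 2(b) give the upper bound and the FDR guarantee.

**Lower bound.** We need one more lemma.

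**Lemma 5.** *There is $\eta=\eta(\alpha,\kappa)\in(0,1)$ such that, for any fixed design, any $2\kappa$-regular $G_*$ and any prior $G^\dagger$, the mixture $(1-\eta)G_*+\eta G^\dagger$ is $\kappa$-regular.*

Let $G_*\in\mathcal G$ be $2\kappa$-regular, and let $(G,\tilde G)$ be feasible in the definition of $\omega$. Define two $\kappa$-regular members of $\mathcal G$ by
$$G_0=(1-\eta)G_*+\eta(G+\tilde G)/2,\qquad G_1=(1-\eta)G_*+\eta\tilde G .$$
Subscripts 0 and 1 on $E$, $\mathcal E$, $f_i$ and $T_i$ refer to these priors. Put
$$\varepsilon=\pi_0(G_1)-\pi_0(G_0)=\eta\{\pi_0(\tilde G)-\pi_0(G)\}/2.$$
Then $\chi_i^2:=\int(f_{1i}-f_{0i})^2/f_{0i}\le\eta\Delta_i/2$. Consequently
$$\sum_i\chi_i^2\le\varepsilon\le1,\qquad \sum_i\|f_{1i}-f_{0i}\|_1\le\sqrt{m\varepsilon},$$
and the $\chi^2$ divergence between the joint laws is at most $e^\varepsilon-1\le2\varepsilon$.

Let $\boldsymbol\delta$ be any rule, and let $\mathcal L$ be the larger of its two losses. Let $t$, $\boldsymbol\delta^*$ and $\Lambda$ refer to $G_0$. We have $\mathcal E_0(\boldsymbol\delta),\mathcal E_1(\boldsymbol\delta)\le m\mathcal L$. By (A.2) and Lemma 2,
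$$\Lambda\le Cm\mathcal L,\qquad \mathcal E_0(\boldsymbol\delta)\ge-Cm\mathcal L.\tag{A.10}$$

First, the oracle for $G_0$ exceeds its level under $G_1$. Since $\mathcal E_0(\boldsymbol\delta^*)=0$ and $\sum_i\int\delta_i^*\phi\ge\alpha r^*\ge\alpha\kappa m$,
$$\mathcal E_1(\boldsymbol\delta^*)=\varepsilon\sum_i\int\delta_i^*\phi-\alpha\sum_i\int\delta_i^*(f_{1i}-f_{0i})\ge\alpha\kappa m\varepsilon-\sqrt{m\varepsilon}.\tag{A.11}$$

Second, $\boldsymbol\delta$ is close to $\boldsymbol\delta^*$. Let $N_\delta$ count their disagreements, and let $\hat\Lambda=\sum_i|T_{0i}-t|\mathbb I(\delta_i\ne\delta_i^*)$. Let $\Xi$ be the supremum norm of the centered counting process of the $T_{0i}$ under $G_0$. By Lemma 2(a), $N_\delta\le Cmx+2\Xi+\hat\Lambda/x$ for every $x>0$. Optimizing in $x$ and using (A.3) gives
$$E_0N_\delta^2\le Cm(\Lambda+1).$$

Now put $Y=\sum_i(\delta_i-\delta_i^*)(T_{1i}-\alpha)$. Then $|Y|\le N_\delta$ and $E_1Y=\mathcal E_1(\boldsymbol\delta)-\mathcal E_1(\boldsymbol\delta^*)$. By Cauchy–Schwarz,
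$$|E_1Y-E_0Y|\le(2\varepsilon E_0N_\delta^2)^{1/2}.$$
The identity $(T_{1i}-T_{0i})f_{0i}=T_{1i}(f_{0i}-f_{1i})+\varepsilon\phi$, together with $\phi\le f_{0i}/\alpha$, gives
$$|E_0Y-\mathcal E_0(\boldsymbol\delta)|\le\sqrt{m\varepsilon}+\varepsilon E_0N_\delta/\alpha .$$
Combining these bounds with (A.10) and (A.11),
$$\alpha\kappa m\varepsilon\le Cm\mathcal L+C\{m\varepsilon(m\mathcal L+1)\}^{1/2}.$$
Hence $m\varepsilon\le C(m\mathcal L+1)$. Taking the supremum over feasible pairs proves the lower bound. ∎

## B Proofs of Propositions and of Corollary 1

### B.1 Proof of Proposition 1

Condition on the design and write $f=f_i$. The kernel reproduces polynomials of degree at most $D$. Also $\int K^2=\sum_{l\le D}P_l(0)^2\le D+1$.

Fourier inversion gives $\|f^{(l)}\|_\infty\le\|\phi^{(l)}\|_\infty\le\sqrt{l!}$. By Taylor's theorem, the bias of $\hat f_i(z)$ is at most $(2/D!)^{1/2}\le C/m$. For $|z|\le\lambda$ we have $f(z)\ge\alpha\phi(\lambda)\ge c/m$. So the squared bias is at most $Cf(z)/m$.

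Next, $f'(z)/f(z)$ is the posterior mean of $\mu/\sigma_i-z$. As in Jiang and Zhang (2009), Jensen's inequality gives
$$\exp\big[\tfrac12\{f'(z)/f(z)\}^2\big]\le\{\sqrt{2\pi}f(z)\}^{-1}\le e^{z^2/2}/\alpha .$$
Hence $f(y)\le Cf(z)$ when $|z|\le\lambda$ and $|y-z|\le1/\lambda$. It follows that $\operatorname{Var}\hat f_i(z)\le C\lambda Df(z)/n_i$.

Finally, $f\ge\alpha\phi$ implies $|s_i-\phi/f|\le|\hat f_i-f|/(\alpha f)$ on $[-\lambda,\lambda]$. The estimator $\hat f_i$ is independent of $Z_i$, and $n_i\ge i/2$. The term $U_i/m$ is absorbed because $f\le1$. ∎

### B.2 Proof of Proposition 2

Condition on the design. The estimator $\hat\pi_k=1$ is conservative, so assume $m\ge16/b^2$.

*Case 1.* Both terms of $\zeta_i$ lie in $[0,1/i']$, so $|\zeta_i|\le1/i'\le b$. Given that unit $i$ has effect $\mu$, the mean of $q_{ij}$ is
$$Q_j(\mu)=P(|\mu+\tau_j\epsilon|>\lambda\tau_j),$$
which does not depend on $i$. For $j>j_0$, exactly $j-1$ indices have $i'<j$. All terms with $j>j_0$ therefore cancel in expectation, and $\sum_iE\zeta_i=\int Q_{j_0}\,dG$.

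Let $\nu=\nu(\mu)=\#\{j:2\lambda\tau_j\le|\mu|\}$. By (3.1), $\nu\ge N_\sigma(\mu)/2$. We have $Q_j(0)\le1/m$ for all $j$, and $1-Q_j(\mu)\le1/m$ for $j\le\nu$. Hence
$$0\le E\hat\pi_k-\pi_0\le\frac2m+G(\mu\ne0,\ \nu<j_0)\le\frac2m+j_0\int_{\mu\neq0}\frac{dG}{1+\nu}.$$

For the second moments, condition each $\zeta_i$ on its own effect being $\mu$.

- If $\mu=0$, then $E\zeta_i^2\le E|\zeta_i|/i'\le2/(mi'^2)$.
- If $\mu\ne0$ and $i'>\nu$, then $\zeta_i^2\le\max(i,\nu+1)^{-2}$.
- If $\mu\ne0$ and $i'\le\nu$, replace $q_{ij}$ by 1 for all $j\le\nu$. The resulting value of $\zeta_i$ lies in $[0,1/\nu]$. The change is at most $1/i'$ in absolute value and has mean absolute value at most $2/(mi')$. So $E\zeta_i^2\le2/\nu^2+4/(mi'^2)$. There are at most $\nu$ such indices.

The sum over $i$ is at most $C/m+C\,\mathbb I(\mu\ne0)/(1+\nu)$. Integrating against $G$ gives the bound.

*Case 2.* The average has $n\ge m/4$ terms, each bounded by $m^{1/4}$. So $|g_{kj}|\le4m^{-3/4}\le b$ and $\sum_jg_{kj}^2\le4/\sqrt m$. Since
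$$E\{e^{\sigma_j^2v^2/2}\cos(vX_j)\mid\mu_j\}=\cos(v\mu_j),$$
we have $E\hat\pi_k=\int\hat\varpi(\xi\mu)\,dG(\mu)$. The claim follows from $\hat\varpi\ge0$ and $\hat\varpi(0)=1$. ∎

### B.3 Proof of Corollary 1

Constants may now depend on all the fixed parameters.

**A regular prior.** In every row $\sigma_i\le M_2$, and at least half of the $\sigma_i$ are at least some constant $\sigma_0>0$. Take $G_*=(1-\theta)\delta_0+\theta\delta_M$ with $\theta\le LM^\beta$ small. With $u_i=M/\sigma_i\ge M/M_2$,
$$T_i(z)=\Big\{1+\frac\theta{1-\theta}e^{u_iz-u_i^2/2}\Big\}^{-1}.$$
Let $t_0<1$ be the value of this expression at $z=0$ and $u_i=M/\sigma_0$. If $t\ge t_0$, the oracle has $EV\ge(1-\theta)m/4$. But its $EV$ equals $\alpha\,\mathrm{ETP}^*/(1-\alpha)\le\alpha\theta m/(1-\alpha)$. So $t<t_0$ for small $\theta$.

For a large constant $C$, we have $T_i(z)\ge(1+t_0)/2$ when $z\le-C$, and $T_i(z)\le\alpha$ when $z\ge u_i+C$. These give (R2) and (R1) for all small $\kappa$. Thus Theorem 3 applies.

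**Upper bounds.** For $G\in\mathcal G_\beta$ and $q>\beta$, summing over dyadic shells gives
$$\int_{\mu\ne0}\min\{1,(h/|\mu|)^q\}\,dG\le Ch^\beta.\tag{B.1}$$

In row (ii), Case 2 applies for large $m$. Since $\hat\varpi$ decays faster than any power, $e(G)\le C(\log m)^{-\beta/2}$.

In rows (iii) and (iv), Case 1 applies for large $m$. Since $N_\sigma(\mu)<j$ exactly when $|\mu|<2\lambda\sigma_j$,
$$\int_{\mu\ne0}\frac{dG}{1+N_\sigma}\le\frac1m+\sum_{j=1}^m\frac{\min\{1,L(2\lambda\sigma_j)^\beta\}}{j(j+1)} .$$
For $a>\beta$ this is at most $C\lambda^\beta m^{-\beta/a}$. For $a\le\beta$, the inequality $\min(1,Lx^\beta)\le Cx^a$ bounds it by $C\lambda^a(\log m)/m$. Theorem 2(b) gives the upper bounds in (ii)–(iv).

For row (i) we bound $\omega$. Let $\mathsf T_n$ be the Chebyshev polynomial of odd degree $n$, let $q>\beta$ be an even integer, and put
$$\mathsf P(\mu)=\{\mathsf T_n(\mu/M)/(n\mu/M)\}^q .$$
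Then $\mathsf P(0)=1$ and $0\le\mathsf P\le\min\{1,(M/(n|\mu|))^q\}$ on $[-M,M]$. Its degree is at most $qn$, and its coefficients are bounded by $C^n$.

Replace each $\mu^l$ by $E_\epsilon(X_m+\sqrt{-1}\,\sigma_m\epsilon)^l$. This gives an unbiased estimator of $\mathsf P(\mu_m)$ with second moment at most $(Cn)^{Cn}$. That bound is at most $\sqrt m$ when $n$ is a small multiple of $\log m/\log\log m$.

A feasible pair has $\Delta_m\le\mathcal D/m\le1/m$. By Cauchy–Schwarz, $|\int\mathsf P\,d(\tilde G-G)|\le2m^{-1/4}$. With (B.1),
$$\pi_0(\tilde G)\le\int\mathsf P\,d\tilde G\le\pi_0(G)+Cn^{-\beta}+2m^{-1/4}.$$
So $\omega\le Cn^{-\beta}$, and Theorem 3 gives the upper bound.

**Lower bounds.** Let $\nu,\tilde\nu$ be probability measures with no mass on $0<|\mu|<h$, and with $\nu(\{0\})=0$. Suppose $p=Lh^\beta\le1/2$. Then
$$G=(1-p)\delta_0+p\nu,\qquad \tilde G=(1-p)\delta_0+p\tilde\nu$$
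lie in $\mathcal G_\beta$, and their null proportions differ by $p\,\tilde\nu(\{0\})$. To prove $\omega\ge ch^\beta$, it suffices to arrange $\tilde\nu(\{0\})\ge c$ and $\mathcal D\le p\,\tilde\nu(\{0\})$.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. We use the bound $\Delta_i\le p\|(\tilde\nu-\nu)*\phi_{\sigma_i}\|_1$ and, for compactly supported measures, the Hermite expansion
$$\|(\tilde\nu-\nu)*\phi_\sigma\|_1^2\le\int\frac{\{(\tilde\nu-\nu)*\phi_\sigma\}^2}{\phi_\sigma}=\sum_{l\ge1}\frac{\{\int\mu^l\,d(\tilde\nu-\nu)\}^2}{\sigma^{2l}\,l!}.\tag{B.2}$$

For $j\in\mathbb Z$ let $a_j=\{\sin(\pi j/4)/(\pi j/4)\}^2$, with $a_0=1$. These are the Fourier coefficients of the triangular density on $[-\pi/2,\pi/2]$. Therefore $\sum_ja_j=4$, and $\sum_j(-1)^ja_je^{\sqrt{-1}ju}=0$ for $|u|\le\pi/2$. Let $\nu_o$ and $\nu_e$ put mass $a_j/2$ on the odd and the even integers $j$, respectively. They are probability measures whose characteristic functions agree on $[-\pi/2,\pi/2]$, and $\nu_e(\{0\})=1/2$.

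*Row (i).* Let $\nu,\tilde\nu$ be the images of $\nu_o,\nu_e$ under $j\mapsto M\sin\{\pi j/(2n)\}$. Odd integers are not mapped to zero, and nonzero values have modulus at least $h=M/n$. For $l\le n$, the $l$th power of this map involves only frequencies in $[-\pi/2,\pi/2]$. So the first $n$ moments agree. When $n$ is a large multiple of $\log m/\log\log m$, (B.2) gives $\Delta_i\le p/(2m)$.

*Row (ii).* For $s\ge1$, Fourier inversion gives $\|(\nu_e-\nu_o)*\phi_s\|_\infty\le Ce^{-s^2}$. Both smoothed measures have mass at most $Cs/x$ outside $[-x,x]$. Taking $x=e^{s^2/2}$ gives
$$\|(\nu_e-\nu_o)*\phi_s\|_1\le Cse^{-s^2/2}.$$
Let $\nu,\tilde\nu$ be $\nu_o,\nu_e$ scaled by $h=M_1/(2\sqrt{\log m})$. Then $\sigma_i/h\ge2\sqrt{\log m}$, so $\Delta_i\le p/(2m)$ for large $m$.

*Row (iii).* Fix an integer $n>a/2$, and let $h=c_0m^{-1/a}\sqrt{\log m}$. Let $\nu$ and $\tilde\nu$ put mass $2^{1-n}\binom nj$ at $jh$ for odd and even $j\in\{0,\dots,n\}$, respectively. Their moments of order less than $n$ agree. Put
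$$x_i=(nh/\sigma_i)^2\le(nc_0/M_1)^2\,i^{-2/a}\log m.$$
Since $f_i+\tilde f_i\ge\phi$, the identity in (B.2) gives $\Delta_i\le p^2x_i^ne^{x_i}$. Hence
$$\mathcal D\le Cp^2(\log m)^n\,m^{(nc_0/M_1)^2}\le2^{1-n}p$$
for small $c_0$ and large $m$.

In each row, Theorem 3 turns $\omega\ge ch^\beta$ into the stated lower bound. ∎

**The example of Section 2.2.** The regularity argument above applies with $M=2$, $\theta=0.1$ and $\sigma_0=2$, because half of the units have $\sigma_i\ge2$ in expectation. By Chernoff's bound, Case 1 holds with probability $1-O(1/m)$. Also $N_\sigma(2)\sim\mathrm{Bin}\{m,1/(4\lambda)\}$, so $E\{1+N_\sigma(2)\}^{-1}\le4\lambda/m$. Proposition 2 and Theorem 2(b) give $\mathcal L=O\{(\log m)^4/m\}$.

## C Proofs of Lemmas

### C.1 Proof of Lemma 1

Write $w=\psi(Y)$, where $\psi(y)=1/\max(\alpha,y)$ and $Y=\hat\pi_k+b^{-1}\sum_jg_{kj}^2$. Put $v=\sum_jEg_{kj}^2$ and $e=e(G)$. Then
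$$\pi_0+v/b\le EY\le\pi_0+e/b,\qquad \operatorname{Var}Y\le4v .$$
The function $\psi$ is $\alpha^{-2}$-Lipschitz, so $\operatorname{Cov}(Y,w)\ge-4v/\alpha^2=-v/b$. Since $Yw\le1$,
$$1\ge(\pi_0+v/b)Ew-v/b .$$
If $Ew\ge1$, this gives $\pi_0Ew\le1$. If $Ew<1$, that bound is trivial. As $w\le1/\alpha$, the first claim follows.

For the other claims we may assume $e\le1$, since $w$ is bounded. Then $E(Y-\pi_0)^2\le Ce$. The second claim follows from the Lipschitz property. For $\pi_0\ge\alpha+c$ and all real $y$,
$$|\psi(y)-\psi(\pi_0)-\psi'(\pi_0)(y-\pi_0)|\le C(y-\pi_0)^2,$$
which gives the third. ∎

### C.2 Proof of Lemma 2

The function
$$\ell(z)=\frac{\pi_0}{T_i(z)}=\int\exp\{z\mu/\sigma_i-\mu^2/(2\sigma_i^2)\}\,dG(\mu)$$
is strictly convex. By (R2), there is $z_0$ with $|z_0|\le C$ and $T_i(z_0)\ge t+\kappa$. In particular $1-t\ge\kappa$.

(a) The set $\{z:T_i(z)\le t+\kappa/2\}$ consists of at most two half-lines, and $T_i$ is monotone on each. On this set, convexity gives
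$$|\ell'(z)|\ge\frac{\ell(z)-\ell(z_0)}{|z-z_0|}\ge\frac c{1+|z|}.$$
Where also $T_i\ge\alpha/2$, we get $|T_i'|=T_i^2|\ell'|/\pi_0\ge c/(1+|z|)$. A change of variables on each half-line proves the integral bound. On the same region $f_i=\pi_0\phi/T_i\le C/(1+|z|)$. This gives the density bound and hence the probability bound.

(b) By the hypothesis and continuity, there is $z_1$ with $|z_1|\le C$ and $T_i(z_1)=t$. Convexity gives $T_i>t$ between $z_1$ and $z_0$, and $T_i<t$ on the other side of $z_1$. On the relevant bounded interval, $T_i$ is $C$-Lipschitz and $f_i\ge\alpha\phi\ge c$. In particular $|z_1-z_0|\ge c$. Intervals of length $cx$ on the two sides of $z_1$ give the two bounds.

Finally, by (a), for every $x>0$,
$$(t-\alpha)r^*=\sum_iE(t-T_i)_+\ge x(r^*-Cmx).$$
Since $r^*\ge\kappa m$, a small constant $x$ gives $t-\alpha\ge c$. Also, by (R2),
$$m(\pi_0-\alpha)=\sum_iE\{(T_i-\alpha)\mathbb I(T_i>t)\}\ge m\alpha\kappa^2. \qquad∎$$

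### C.3 Proof of Lemma 3

An observation with standard error $\sigma_{i+1}$ can be generated by adding noise to one with standard error $\sigma_i$. Its posterior null probability is then a conditional expectation of $T_i$. By Jensen's inequality,
$$u\ge\Psi_1(u)\ge\dots\ge\Psi_m(u)\ge0.$$
The alternating sum of this sequence lies in $[0,u]$, which gives the first claim.

By Lemma 2(a), $P(T_i\le t\mid\boldsymbol\sigma)$ differs from $\{\Psi_i(t+x)-\Psi_i(t)\}/x$ by at most $Cx$. Also
$$E\{T_i\mathbb I(T_i\le t)\mid\boldsymbol\sigma\}=tP(T_i\le t\mid\boldsymbol\sigma)-\Psi_i(t).$$
Taking $x=m^{-1/2}$ shows that $r_k$ and $v_k$ are within $C\sqrt m$ of half the corresponding sums over all units. For a fixed design those sums equal $r^*$ and $\alpha r^*$. For a random design they are sums of $m$ i.i.d. variables in $[0,1]$, and $r^*$ and $\alpha r^*$ are their means. ∎

### C.4 Proof of Lemma 4

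Condition on the design, and assume without loss of generality that $m>4/\alpha$. Split $E\{|T_i-t|\mathbb I(B_i)\}$ into three parts.

The part with $|T_i-t|<1/m$ is at most $1/m$.

If $|Z_i|>\lambda$, then $\hat T_i\le1/m$, so $B_i$ forces $T_i\ge t/4\ge\alpha/4$. There $f_i\le4\phi/\alpha$, so this part is at most $C/m$.

By Markov's inequality, Proposition 1 and Lemma 2(a), the remaining part is at most
$$\frac{C(\log m)^{3/2}}i\int_{-\lambda}^{\lambda}\frac{\mathbb I\{|T_i(z)-t|\ge1/m\}}{|T_i(z)-t|}\,dz\le\frac{C(\log m)^{3/2}\,\lambda\log m}i .$$
Summing over $i$ gives $E\Gamma\le C(\log m)^4$.

Lemma 2(a) also gives $n_B\le Cmx+E'\Gamma/x$ for every $x>0$. Hence $n_B^2\le CmE'\Gamma$, and the second claim follows. ∎

### C.5 Proof of Lemma 5

Mark quantities under $G_*$ with a subscript $*$, and leave those under the mixture unmarked. We have $|\pi_0-\pi_{0*}|\le\eta$ and $\|f_i-f_{*i}\|_1\le2\eta$. By Lemma 2, $\alpha<\pi_0<1$ for small $\eta$.

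The identity
$$(T_i-T_{*i})f_{*i}=T_i(f_{*i}-f_i)+(\pi_0-\pi_{0*})\phi$$
gives $\int|T_i-T_{*i}|f_{*i}\le3\eta$. So the set $\{|T_i-T_{*i}|>\sqrt\eta\}$ has mass at most $C\sqrt\eta$ under each of $f_{*i}$, $f_i$ and $\phi$.

Let $Q(u)=\sum_i\int(\pi_0\phi-\alpha f_i)\mathbb I(T_i\le u)$, whose positive root is $t$. By Lemma 2(a) for $G_*$,
$$|Q(u)-Q_*(u)|\le Cm\sqrt\eta\quad\text{for }|u-t_*|\le c.$$
By (R1), at least $cm$ units satisfy the hypothesis of Lemma 2(b) under $G_*$. Thus $Q_*(t_*+x)\ge cmx$ and $Q_*(t_*-x)\le-cmx$ for $x\le c$. It follows that $|t-t_*|\le C\sqrt\eta$.

Consequently the oracle's ETP changes by at most $Cm\sqrt\eta$, and for small $\eta$,
$$P^\circ(T_i\ge t+\kappa)\ge P^\circ(T_{*i}\ge t_*+2\kappa)-C\sqrt\eta .$$
Both (R1) and (R2) therefore hold with constant $\kappa$ once $\eta$ is small enough. ∎
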